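# Oracle Lower Bounds for Nash Equilibria in Low-rank Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni, Song, Zhang, Jin and Wang learn a Nash equilibrium of a low-rank Markov game from a maximum likelihood (MLE) oracle and an equilibrium solver. Their sample complexity is quadratic in the number $A$ of joint actions. We determine how far this dependence can be reduced. If the oracle is run on observed state-action pairs, the optimal exponent of $A$ is exactly $1/2$, up to factors polynomial in the other parameters. Every such algorithm needs $A^{1/2-o(1)}\log|\mathcal M|$ episodes for a model class $\mathcal M$, even with rank two, horizon two and two actions per player. A new algorithm attains this exponent in all low-rank games. Synthetic data does not remove the curse of many players. With $M$ players and $Q$ oracle calls on arbitrary datasets, $2^{\Omega(\sqrt{M\log M})}$ episodes are necessary for a class of log-size $\mathrm{poly}(M)\log Q$. Both lower bounds allow unlimited computation, and they hold for games in which an explicit list of the class would make polynomially many episodes sufficient.

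## 1 Introduction

Representation learning lets reinforcement learning algorithms handle large state spaces by fitting a model to data. The class of candidate models is far too large to enumerate, so an algorithm reaches it through a fitting routine. Ni et al. (2022) brought this approach to general-sum Markov games with low-rank transitions. Their model-based algorithm alternates between MLE and equilibrium computation, and finds an $\varepsilon$-Nash equilibrium in $\tilde O(H^6d^4A^2/\varepsilon^2)$ episodes.

The factor $A^2$ is exponential in the number of players, and Ni et al. remove it only under an additional factorization assumption. The usual explanation, that a game has $A$ unknown payoffs, does not apply when the model class is small. Indeed, a learner that maintains a distribution over the entire class can avoid the dependence (Foster et al., 2023). Such a learner gives up the scalability that motivated the oracle. This raises the question:

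> *How small can the dependence on the joint action space be when the model class is reached only through maximum likelihood?*

Our contributions are as follows.

1. We prove that every algorithm that fits models on observed state-action pairs needs $A^{1/2-o(1)}\log|\mathcal M|$ episodes to find a Nash equilibrium. The number of oracle calls is unlimited.
2. We give an algorithm of this kind that uses $\sqrt A\log|\mathcal M|\cdot\mathrm{poly}(H,d,M,\tilde A)/\varepsilon^2$ episodes, up to logarithms, where $\tilde A$ is the largest number of actions of one player. Thus the exponent $2$ can be lowered to $1/2$ and no further.
3. We prove a superpolynomial sample lower bound for algorithms that submit arbitrary synthetic datasets. It holds even with $A^{\log A}$ oracle calls.

### 1.1 Related Works

**Markov games.** Finding an approximate Nash equilibrium of an unstructured game takes exponentially many payoff queries (Babichenko, 2016; Rubinstein, 2016). These proofs hide a path in a fixed-point problem, following Hirsch, Papadimitriou and Vavasis (1989), and convert that problem into an imitation game. We use the same template. Their families of games have exponentially large log-cardinality, so they are consistent with a bound of $\mathrm{poly}(M)\log|\mathcal M|$. Foster et al. (2023) give conditions under which bounds of this form hold when the class is explicit.

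**Representation Learning in RL.** MLE-based algorithms for low-rank MDPs include those of Agarwal et al. (2020) and Uehara et al. (2022). Huang and Cheng (2026) show that an MLE oracle attains the minimax rate for a single agent. Our results show that this fails for many players. Our algorithm borrows the growing policy cover of this literature, and the use of barycentric spanners from Mhammedi et al. (2023).

**Learning with Oracles.** Aldous (1983) proved a square-root lower bound for local search using a random path, and matched it by sampling before descending. Both ideas appear below. Hazan and Koren (2016) and Haghtalab et al. (2022) prove related running-time bounds for online learning with optimization oracles. Foster et al. (2024) convert offline estimators into online ones, for a learner that knows the class.

The closest work to our third result is by Wu (2026). For transductive online classification on $T$ points, he shows that polynomially many weighted ERM calls can leave $\exp(\Omega(\log T/\log\log T))$ mistakes on a class of log-size $\Theta(\log^2T)$. Our learner chooses where to sample and only has to locate one equilibrium, so a mistake bound does not yield our result.

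## 2 Problem Settings

A Markov game has $M$ players, horizon $H$, finite state layers $\mathcal S_1,\dots,\mathcal S_H$ of arbitrary size, and joint action set $\mathcal A=\prod_i\mathcal A_i$. Put $A=|\mathcal A|$, $\tilde A=\max_i|\mathcal A_i|$ and $K=M\tilde A$. The initial distribution $d_1$ and the rewards $r_{h,i}(s,\boldsymbol a)\in[0,1]$ are known. The transitions $P_h^\star$, $h<H$, are unknown.

### 2.1 Solution Concepts

Let $\pi$ be a product Markov policy. Write $\mathrm{Dev}(\pi)$ for the set of policies obtained by changing the Markov policy of at most one player.

**Definition 2.1 (NE).** The policy $\pi$ is an $\varepsilon$-NE if no player can raise its expected total reward by more than $\varepsilon$ by changing its own policy.

### 2.2 Low-Rank Markov Games and the MLE Oracle

**Definition 2.2 (Low-rank class).** For each $h<H$, a finite class $\mathcal M_h$ of transition kernels contains $P_h^\star$. Each member has the form $P(s'|s,\boldsymbol a)=\phi(s,\boldsymbol a)^\top w(s')$ with factors in $\mathbb R^d$. We use the standard normalization $\|\phi\|_2\le1$ and $\|\sum_{s'}w(s')g(s')\|_2\le\sqrt d$ for all $[0,1]$-valued $g$. We write $|\mathcal M|\ge2$ for a known upper bound on the sizes of the classes.

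**Definition 2.3 (MLE oracle).** The oracle receives a step $h$ and a set of triples $(s,\boldsymbol a,s')$ with positive weights. It returns the full description of a member of $\mathcal M_h$ that maximizes the weighted log-likelihood. Ties are resolved by an ordering of the class that is fixed with the instance.

**Learning Objective.** An *oracle algorithm* controls all players, runs episodes, and must output an $\varepsilon$-NE. It learns about the classes only through the oracle. It may be randomized, and all computation, including equilibrium computation, is free.

It is an *observed-data algorithm* if every pair $(s,\boldsymbol a)$ that it submits has occurred in an earlier episode. The weights and next states may still be arbitrary. The model-based algorithm of Ni et al. is an observed-data algorithm.

## 3 Construction and Algorithm Description

### 3.1 Hard Games

A joint action encodes a point in a cube. It leads to one of two terminal states, with a bias determined by a vector field that follows a long hidden curve. Every approximate equilibrium reveals the end of this curve. The encoding wastes only $o(M)$ players, which is what makes the exponent sharp.

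For the first lower bound, the class consists of the prefixes of the curve. Observed data never gives the oracle a reason to return more than the prefix that has been explored.

Synthetic data can probe for later prefixes, so the second lower bound needs two more devices. First, each model may overwrite a few parts of the game, with budgets that run down along the curve like the digits of a counter. An early model can then imitate a few lucky matches between the data and a late model. Second, each extension of the curve carries small perturbations with random signs, which we call *ballast*. By concavity of the logarithm, unexplored ballast lowers the likelihood on average. Data that meets the unexplored part many times therefore also favors the early model.

### 3.2 Representation Learning and Planning

For kernels $P,P'$, let $\mathrm{TV}(P,P')(s,\boldsymbol a)$ be their total variation distance at $(s,\boldsymbol a)$. For a product policy $\pi$, define
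$$\nu_h^\pi(\cdot|s)=\frac1M\sum_{i=1}^M U(\mathcal A_i)\times\pi_{h,-i}(\cdot|s).$$
Every $\pi'\in\mathrm{Dev}(\pi)$ satisfies $\pi'_h\le K\nu_h^\pi$.

About $\sqrt A$ uniform samples give a model whose squared error, summed over joint actions, is about $\sqrt A$. The algorithm then repairs this model wherever its equilibrium exposes an error. It keeps each repair as a local patch, so that the summed error decreases. Its parameters are listed in Appendix D.

**Algorithm 1 (Sample and Patch).** Let the multiset $\Pi$ initially contain the uniform policy. For phases $j=1,\dots,J$:

1. Let $\rho_h$ be the law of $s_h$ when a uniformly random member of $\Pi$ is run. For each $h<H$, draw $n_0$ transitions with $s\sim\rho_h$ and $\boldsymbol a\sim U(\mathcal A)$. Let $\bar P_h$ be their MLE.
2. Repeat at most $R$ times:
   - Compute a Markov NE $\pi$ of the game with transitions $\bar P$.
   - For each $h<H$, draw $n_1$ transitions with $s\sim\rho_h$ and $\boldsymbol a\sim\nu_h^\pi(\cdot|s)$. Let $\hat P_h=\hat\phi_h^\top\hat w_h$ be their MLE.
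   - For $0\le b<B$, let $I_{h,b}=\{(s,\boldsymbol a):2^{-b-1}<\nu_h^\pi(\boldsymbol a|s)\le2^{-b}\}$. Using $n_1$ fresh draws for each $h$, estimate $y_{h,b}=\mathbb E_{\rho_h,\nu_h^\pi}[\mathbf 1_{I_{h,b}}\mathrm{TV}(\hat P_h,\bar P_h)^2]$ by its sample mean.
   - If some estimate exceeds $2\mu$, choose one such $(h,b)$ and replace $\bar P_h$ by $\hat P_h$ on $I_{h,b}$. Otherwise leave the loop.
3. Set $\pi^{(j)}=\pi$. For each $h<H$, add to $\Pi$ at most $d$ members of $\mathrm{Dev}(\pi)$ that form a spanner of $\{\mathbb E^{\hat P,\pi'}[\hat\phi_h(s_h,\boldsymbol a_h)]:\pi'\in\mathrm{Dev}(\pi)\}$.

Return $\pi^{(j)}$ for a uniformly random $j$.

Here a spanner expresses every vector of the set as a linear combination with coefficients in $[-2,2]$. Every compact subset of $\mathbb R^d$ has one with at most $d$ elements (Awerbuch and Kleinberg, 2008).

## 4 Theoretical Results

The first theorem limits every algorithm that uses the oracle as Ni et al. do.

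**Theorem 4.1 (Lower bound with observed data).** There is an absolute constant $C$ such that the following holds for all sufficiently large $M$ and all $m\ge1$. Suppose an observed-data algorithm uses at most
$$m\cdot2^{M/2-CM/\log M}$$
episodes. Then there is an instance with $H=d=\tilde A=2$ and $\log_2|\mathcal M|\le mM$ on which it outputs an $M^{-5}$-NE with probability at most $1/10$.

Since $A=2^M$, this is a lower bound of $A^{1/2-o(1)}\log|\mathcal M|$. The next theorem matches both factors.

**Theorem 4.2 (PAC guarantee of Algorithm 1).** For every low-rank Markov game and every $\varepsilon\in(0,1]$, Algorithm 1 outputs an $\varepsilon$-NE with probability at least $9/10$. It is an observed-data algorithm and uses
$$\tilde O\!\left(\frac{H^{13}d^7M^4\tilde A^4\sqrt A\,\log|\mathcal M|}{\varepsilon^2}\right)$$
episodes, where $\tilde O$ hides powers of $\log(HdMA/\varepsilon)$.

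Consequently, an observed-data guarantee of the form $A^c\,\mathrm{poly}(H,d,M,\tilde A,\log|\mathcal M|,1/\varepsilon)$ exists if and only if $c\ge1/2$. We have not optimized the remaining polynomial.

**Remark 4.1.** When $m=1$, the hard game has one initial state. Any oracle algorithm then becomes an observed-data algorithm if it spends an episode on each joint action it submits. So for every oracle algorithm, the number of episodes plus the total size of the oracle inputs is at least $A^{1/2-o(1)}$.

This leaves open whether expensive oracle calls can substitute for episodes. The next theorem shows that they cannot make the number of episodes polynomial.

**Theorem 4.3 (Lower bound with synthetic data).** Let $M$ be sufficiently large and $Q\ge2$. Suppose an oracle algorithm makes at most $Q$ calls, on arbitrary weighted datasets, and uses at most
$$2^{\frac17\sqrt{M\log_2M}}$$
episodes. Then there is a three-state instance with $H=d=\tilde A=2$ and $\log|\mathcal M|=O(M^{15}\log Q)$ on which it outputs an $M^{-3}$-NE with probability at most $1/10$.

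Taking $Q=2^{M^2}$ covers every algorithm that makes $\mathrm{poly}(A,\log|\mathcal M|,1/\varepsilon)$ calls, while $\log|\mathcal M|$ stays polynomial in $M$.

**Remark 4.2.** Both lower bounds are caused by the oracle. With an explicit class, $O(K^2\log|\mathcal M|/\varepsilon^2)$ episodes suffice for every game with $H=2$ (Lemma E.1). Neither bound relies on unfavorable tie-breaking. For unweighted datasets of any prescribed maximum size, the instances can be chosen so that the MLE is always unique (Lemma E.2).

Appendix A constructs the games. Appendices B, C and D prove Theorems 4.1, 4.3 and 4.2, respectively.

## 5 Discussion and Future Works

Maximum likelihood is statistically sufficient for one agent in a low-rank environment, but it carries a superpolynomial cost for Nash equilibria with many players. With observed data, the cost is the square root of the joint action space.

With synthetic data, a gap remains between $2^{\Omega(\sqrt{M\log M})}$ and $2^{M/2}$. Our lower bounds also require inverse-polynomial accuracy and do not cover correlated equilibria. They treat the class as a black box, so a particular parametric family may permit faster learning.

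## A Analysis of the Hard Games

In Appendices A–C, $M$ is sufficiently large and $\|\cdot\|$ is the sup norm. Set
$$k=\lceil\log_2M\rceil,\quad D=\lfloor M/(k+1)\rfloor,\quad n=D-2,\quad\delta=C_12^{-k},\quad\eta=M^{-3}.$$
The absolute constant $C_1$ is a power of two, chosen in Lemma A.2. For every constant $C\ge1$,
$$(C\delta)^{-n}=2^{M-O(M/\log M)}.\tag{1}$$

### A.1 Construction of the Vector Field

Write points of $[-1,1]^D$ as $z=(c,x)$, where $c\in[-1,1]^2$ is viewed as a complex number and $x\in[-1,1]^n$. Fix an integer $T\ge2$.

A *curve* is a 2-Lipschitz map $\gamma:[-\frac12,T]\to[-\frac12,\frac12]^n$ that vanishes on $[-\frac12,0]$. It is *separated* if $\|\gamma(\tau)-\gamma(\tau')\|>6\delta$ whenever $\tau-\tau'$ is a nonzero integer. A time $\tau\in[-\frac12,T]$ is *active at* $z$ if
$$c\ne0,\qquad c/|c|=e^{2\pi\mathrm i\tau},\qquad\|x-\gamma(\tau)\|\le3\delta.$$
A separated curve has at most one active time at each point.

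We first define some planar objects that depend on no parameter. Let $\psi(u)=\min\{1,\max\{0,u\}\}$ and
$$\varrho(\tau)=\tfrac14+\tfrac12\psi(-4\tau),\qquad\Gamma(\tau,y)=\big(\varrho(\tau)+\tfrac y{20}\big)e^{2\pi\mathrm i\tau},$$
$$c^\circ=\Gamma(-\tfrac14,0),\qquad\Sigma=[-\tfrac38,\infty)\times[-1,1].$$

On $\Sigma$, the function $c^\circ-\Gamma$ vanishes only at the interior point $(-\frac14,0)$. The boundary $\partial\Sigma$ is homeomorphic to a line, so $c^\circ-\Gamma$ has a continuous logarithm $\Lambda$ on it.

For $\tau\ge0$ we have $|\Gamma|\le0.3$, whereas $|c^\circ|=0.75$. Hence $\Lambda$ is bounded and is Lipschitz along $\partial\Sigma$. The two rays of $\partial\Sigma$ are at distance 2, so $\Lambda$ is also Lipschitz in the planar metric. Extend its real and imaginary parts to bounded Lipschitz functions on $\Sigma$. Define
$$\Xi=e^\Lambda-(c^\circ-\Gamma)\ \text{ on }\Sigma,\qquad\Xi=0\ \text{ elsewhere}.$$
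Then $\Xi$ is bounded and Lipschitz on $\mathbb R^2$, and $|e^\Lambda|$ is bounded away from zero.

Let $\mathrm{clip}$ truncate each coordinate to $[-1,1]$. The default field is
$$G^0(z)=\big(c^\circ-c,\ \ \psi(2-100|c-c^\circ|)\,\mathrm{clip}(-x/\delta)\big).$$
If no time is active at $z$, set $G(z)=G^0(z)$. Otherwise let $\tau$ be the smallest active time, let $y=20(|c|-\varrho(\tau))$ and $\Delta=\|x-\gamma(\tau)\|/\delta$, and set
$$G(z)=G^0(z)+\psi(T-\tau)\Big(\psi(2-\Delta)\,\Xi(\tau,y),\ \ \psi(8\tau+4)\,\psi(2-|y|)\,\psi(3-\Delta)\,\frac{\gamma(\tau)-x}{\delta}\Big).\tag{2}$$
This value depends on the curve only through $\tau$ and $\gamma(\tau)$.

**Lemma A.1.** There are absolute constants $C_0,\kappa>0$ such that $\|G\|\le C_0$ for every curve, and the following hold for every separated curve.

1. $G$ is $(C_0/\delta)$-Lipschitz.
2. If no time greater than $T-1$ is active at $z$, then some coordinate $j$ has $|G_j(z)|\ge\kappa$ and $z_j\,\mathrm{sgn}\,G_j(z)\le0.9$.

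*Proof.* Boundedness follows from $\Delta\le3$.

The correction in (2) vanishes when $|c|\le0.15$. On $|c|>0.1$, each branch of $(\tau,y)$ is locally $O(1)$-Lipschitz in $c$. The correction of one branch is therefore locally $O(1/\delta)$-Lipschitz. It vanishes when $\Delta=3$, $\tau=-\frac12$ or $\tau=T$, so it extends by zero with the same constant. Distinct branches have disjoint closed active sets, and the cube is convex. This proves the first claim.

For the second claim, note first what happens when $|c-c^\circ|\le0.02$. Exactly one branch with $\tau\ge-\frac12$ has $|y|\le2$. That branch has $|\tau+\frac14|\le0.005$ and $|y|\le1$, so $(\tau,y)\in\Sigma$ and $\gamma(\tau)=0$. Now there are three cases.

*An active time has $(\tau,y)\in\Sigma$ and $\Delta\le1$.* The $c$-component of $G$ is $e^{\Lambda(\tau,y)}$, and $|c|\le0.8$. Its larger real coordinate works.

*An active time has $(\tau,y)\in\Sigma$ and $1<\Delta\le2$.* The $x$-component of the correction is $(\gamma(\tau)-x)/\delta$. If the $x$-component of $G^0$ is nonzero, then $\gamma(\tau)=0$ and the two have the same signs. So some coordinate has magnitude at least 1. Also $\|x\|\le\frac12+2\delta\le0.9$.

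*Neither holds.* The $c$-component is $c^\circ-c$. If $|c-c^\circ|\ge0.01$, its larger coordinate works, because it points toward a value in $[-\frac34,\frac34]$. Otherwise the observation above forces $\|x\|>2\delta$. The $x$-component is then $\mathrm{clip}(-x/\delta)$ plus a nonnegative multiple of $-x$, and a largest coordinate of $x$ works. ∎

### A.2 Construction of the Game

All actions lie in $\{\pm1\}$. Each coordinate $j\in[D]$ has a *sensor* with action $\sigma_j$ and $k$ *digit players* with actions $a_{j,1},\dots,a_{j,k}$. Any remaining players have no effect and no reward.

The digit players are paid to write down the sensor's mean in reflected binary code. Define
$$u_{j,1}=\sigma_j,\qquad u_{j,l+1}=2a_{j,l}u_{j,l}-1,$$
$$\hat z_{j,k+1}=0,\qquad\hat z_{j,l}=a_{j,l}(1+\hat z_{j,l+1})/2.$$
Then $|u_{j,l}|<2^l$. The point $z(\boldsymbol a)=(\hat z_{j,1})_{j\le D}$ lies in $[-1,1]^D$ and depends only on the digit players.

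For $f:\mathcal A\to(-1,1)$, the game $\mathcal G(f)$ has one initial state and two terminal states $\pm$, with
$$P(\pm|\boldsymbol a)=(1\pm f(\boldsymbol a))/2.$$
This kernel satisfies Definition 2.2 with $d=2$: take $\phi$ to be the probability vector and $w(\pm)$ the standard basis. At step 1, digit player $(j,l)$ receives $(1+2^{-k}a_{j,l}u_{j,l})/2$. At step 2, every sensor receives 1 in state $+$. All other rewards are zero.

A curve defines
$$f_\gamma(\boldsymbol a)=\frac1{4C_0D}\sum_{j=1}^D\sigma_jG_j(z(\boldsymbol a))\in[-\tfrac14,\tfrac14].$$
Let $f^\circ$ be the same expression with $G^0$ in place of $G$. We take $C_0\ge\|G^0\|$, so $|f^\circ|\le\frac14$ as well.

**Lemma A.2 (Equilibria reveal the end of the curve).** Let $\gamma$ be separated and $\|f-f_\gamma\|\le\eta$. For every $\eta$-NE of $\mathcal G(f)$, some time greater than $T-1$ is active at $\bar z=(\mathbb E\sigma_j)_{j\le D}$.

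*Proof.* Fix $j$, drop it from the notation, and denote means by bars. Since $a_l$ is independent of $u_l$, we have $\bar u_{l+1}=2\bar a_l\bar u_l-1$. The equilibrium condition of digit player $l$ gives
$$0\le|\bar u_l|-\bar a_l\bar u_l\le\beta:=2^{k+1}\eta.$$
This has two consequences. First, $\mathbb E|(a_l-\bar a_l)\bar u_l|\le2\beta$. Second, $|\bar u_{l+1}|\le\big|2|\bar u_l|-1\big|+2\beta$, and induction gives $|\bar u_{k+1}|\le1+2^{k+1}\beta$.

The definitions yield the identity
$$\hat z_l-\bar u_l=a_l\Big[\tfrac12(\hat z_{l+1}-\bar u_{l+1})+(\bar a_l-a_l)\bar u_l\Big].$$
Unrolling it gives
$$|\hat z_1-\bar u_1|\le2^{-k}+2\beta+\sum_{l\le k}2^{1-l}|(a_l-\bar a_l)\bar u_l|.$$
The last sum has mean at most $4\beta$. Summing these random terms over the coordinates,
$$\mathbb E\|z(\boldsymbol a)-\bar z\|\le2^{-k}+6D\beta\le2^{1-k}.$$
Let $g=\mathbb EG(z(\boldsymbol a))$, and choose $C_1\ge4C_0/\kappa$. By Lemma A.1, $\|g-G(\bar z)\|\le\kappa/2$.

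In $\mathcal G(f_\gamma)$, sensor $j$ can gain $(|g_j|-\bar z_jg_j)/(8C_0D)$ by deviating. This gain is at most $2\eta$, because payoffs in the two games differ by at most $\eta/2$. If the conclusion failed, Lemma A.1 would give a sensor with gain at least $\kappa/(160C_0D)>2\eta$. ∎

## B Analysis of the Observed-Data Lower Bound

### B.1 Construction of the Class

Set $p=(43\delta)^n$ and $T=\lfloor\sqrt{\delta/p}/M\rfloor$. By (1), $T=2^{M/2-O(M/\log M)}$.

Let $X_0=0$, and draw $X_1,\dots,X_T$ independently and uniformly from $(\delta\mathbb Z\cap[-\frac12,\frac12])^n$. Let $\gamma(t)=X_t$, with linear interpolation. This curve is 1-Lipschitz. Counting grid points shows that for $t\ge1$, $|\theta|\ge\frac13$ and any fixed $v$,
$$\Pr(\|\theta X_t-v\|\le7\delta)\le p.\tag{3}$$

For $0\le t\le T$, define the prefix $f^t$ as follows. It equals $f_\gamma(\boldsymbol a)$ if some time at most $t$ is active at $z(\boldsymbol a)$, and it equals $f^\circ(\boldsymbol a)$ otherwise. Thus $f^t$ is determined by $X_1,\dots,X_t$, and $f^T=f_\gamma$.

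The instance has $m$ equally likely initial states, each with an independent curve and the rewards of Appendix A.2. The class consists of the models $(f_s^{t_s})_{s\in[m]}$ for $\boldsymbol t\in\{0,\dots,T\}^m$, ordered lexicographically by $\boldsymbol t$. The true model has $t_s=T$ for all $s$. The class has at most $2^{mM}$ members.

### B.2 High Probability Events

**Lemma B.1.** Each curve is separated with probability at least $1-2/M^2$.

*Proof.* Consider $\gamma(\tau+j)-\gamma(\tau)$ for an integer $j\ge1$. We claim that some random waypoint has a coefficient of magnitude at least $\frac13$.

If $j\ge2$ or $\tau<0$, a waypoint of $\gamma(\tau+j)$ has coefficient at least $\frac12$ and does not cancel. If $j=1$ and $\tau=t+u$ with $t\ge0$ an integer and $0\le u<1$, the coefficients of $X_{t+2}$ and $X_{t+1}$ are $u$ and $1-2u$. This proves the claim.

Apply (3) to the at most $2T^2/\delta$ pairs $(\tau,j)$ with $\tau\in\delta\mathbb Z$. Except with probability $2/M^2$, all these differences exceed $7\delta$ in norm. Rounding $\tau$ to the grid changes a difference by at most $\delta$. ∎

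**Lemma B.2.** Fix an observed-data algorithm and an initial state $s$. The probability that it visits $s$ at most $T-2$ times and outputs an $\eta$-NE at $s$ is at most $4/M^2$.

*Proof.* Generate transitions from independent uniform random variables. Condition on these variables, the sequence of initial states, the algorithm's randomness, and the other curves.

Define an *ideal run* as follows. The $i$-th visit to $s$ uses $f_s^i$. After $i$ visits, the oracle searches only models with $t_s\le i$. The run is aborted if it reaches a $(T-1)$-th visit.

In this run, the $i$-th action $\boldsymbol a^i$ at $s$ is a function of $X_1,\dots,X_{i-1}$. Each interval $(t-1,t]$ with $t>i$ contains at most one time with the phase of $z(\boldsymbol a^i)$. By (3), that time is active with probability at most $p$. So, except with probability $T^2p$, no action $\boldsymbol a^i$ has an active time greater than $i$.

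On this event, $f_s^t(\boldsymbol a^i)$ is the same for all $t\ge i$. In particular, ideal transitions agree with real ones. Moreover, after $i$ visits, a model with $t_s>i$ agrees on all observed pairs with the earlier model that has $t_s=i$. So the real oracle gives the ideal answer. By induction, the two runs coincide until the ideal run ends.

The ideal output is a function of $X_1,\dots,X_{T-2}$. Its point $\bar z$ at $s$ has an active time greater than $T-1$ with probability at most $p$. Lemmas A.2 and B.1 now bound the required probability by $2/M^2+T^2p+p\le4/M^2$. ∎

**Proof of Theorem 4.1.** Suppose the algorithm uses at most $m(T-1)/2$ episodes. Then at least half the initial states are visited at most $T-2$ times.

A player's best gain in the whole game is the average of its best gains at the initial states. An $M^{-5}$-NE is therefore an $\eta$-NE at all but a fraction $M\cdot M^{-5}/\eta=1/M$ of those states.

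Success thus requires the event of Lemma B.2 at $m/4$ or more states. By Markov's inequality, this has probability at most $16/M^2$. Some fixed choice of the curves has success probability no larger. ∎

## C Analysis of the Synthetic-Data Lower Bound

### C.1 Construction of the Class

Set $\ell=\lfloor\sqrt{M/(36\log_2M)}\rfloor$ and $T=M^\ell$.

**Cells.** Split $x$ into two blocks of dimension $n'=\lfloor n/2\rfloor$. If a coordinate is left over, the curve is zero there. Let
$$V=(7\delta\mathbb Z\cap[-\tfrac12,\tfrac12])^{n'},$$
and call its elements *cells*. By (1), $2^{M/3}+1\le|V|\le2^M$.

Given distinct cells $X_0=0,X_1,\dots,X_T$, interpolate linearly between
$$\gamma(t)=(X_t,X_t)\qquad\text{and}\qquad\gamma(t+\tfrac12)=(X_{t+1},X_t).$$
The first block equals $X_t$ on $[t-\frac12,t]$, and the second equals $X_t$ on $[t,t+\frac12]$. Hence $\gamma$ is a separated curve.

Assign a cell to each point $z=(c,x)$ as follows. Take the first block of $x$ if $\arg c\in(-\pi,0]$, and the second block otherwise. The cell of $z$ is the element of $V$ within $3\delta$ of this block. If there is none, or if $c=0$, it is the cell $0$. A joint action inherits the cell of $z(\boldsymbol a)$.

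If a time in $(t-\frac12,t+\frac12]$ is active at $z$, then $z$ has cell $X_t$. The restriction of $f_\gamma$ to cell $X_t$ is determined by $(t,X_{t-1},X_{t+1})$. On cells outside the path, $f_\gamma=f^\circ$.

The *menu* of a cell consists of the restrictions to it of $f^\circ$, $f^\circ\pm\eta$, and all possible $f_\gamma$. A menu has at most $2^{3M}$ entries, each bounded by $\frac12$.

**The random tree.** Take the complete $M$-ary tree of depth $\ell$, with leaves $1,\dots,T$ from left to right. Each node $\alpha$ receives a set of cells $U_\alpha$. The root receives $V\setminus\{0\}$. At a node $\alpha$ of depth $i<\ell$, each cell of $U_\alpha$ is treated independently:

- It is *attached* to at most one child, each child having probability $q_i=M^{-(\ell-i+1)}$.
- If it is attached to $\alpha'$, then with probability $\theta=\eta^2/32$ it is placed in $U_{\alpha'}$. Otherwise it becomes *ballast* of $\alpha'$ and receives a uniform sign.

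Let $X_t$ be the first cell of $U_t$ in a fixed ordering of $V$. A cell reaches a given leaf with probability
$$\theta^\ell M^{-\ell(\ell+3)/2}\ge M^{-9\ell^2}\ge2^{-M/4}.$$
All leaf sets are therefore nonempty with probability at least $1-T\exp(-2^{M/12})\ge0.99$. We define the instance on this event.

The true function $f^\star$ is $f_\gamma$, with $\pm\eta$ added on each ballast cell according to its sign. Lemma A.2 applies to $f^\star$.

**The models.** A node is *reached at* $t$ if its first leaf is at most $t$. Let $g_t$ agree with $f^\star$ on $X_0,\dots,X_{t-1}$ and on the ballast of all nodes reached at $t$. Let it equal $f^\circ$ elsewhere. Set
$$b_0=\big\lceil512\eta^{-4}\log(51200\,\eta^{-4}\ell MQ)\big\rceil,\qquad b=\ell b_0.$$

Let $\alpha_0,\dots,\alpha_\ell=t$ be the ancestors of $t$, where $\alpha_{i+1}$ is child number $j_i$ of $\alpha_i$. The family $\mathcal F_t$ contains every function obtained from $g_t$ by writing arbitrary menu entries on $X_t$ and on sets
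$$W_i\subseteq U_{\alpha_i},\qquad|W_i|\le b(M-j_i),\qquad0\le i<\ell.$$
These sets may not contain ballast of a node reached at $t$.

The class is $\bigcup_t\mathcal F_t$, ordered first by $t$ and then by a fixed ordering of functions. It contains $f^\star\in\mathcal F_T$. Each model overwrites at most $1+\ell bM$ cells, so
$$\log|\mathcal M|=O(\ell bM^2)=O(M^{15}\log Q).$$

### C.2 The Ideal Run

The ideal run keeps a pointer $t$, initially 1. It exposes the sets $U_\alpha$ and the signed ballast of all nodes reached at $t$. This determines $\mathcal F_1,\dots,\mathcal F_t$, and the ideal oracle searches only their union.

A cell is *open at depth* $i<\ell$ if it lies in $U_{\alpha_i}$ and is not attached to any of the first $j_i$ children of $\alpha_i$. When the algorithm plays an action in cell $v$, the pointer is updated as follows.

- If $v=X_t$, it increases by one.
- If $v$ is open at depth $i$, we expose whether $v$ is attached to a child of $\alpha_i$. If it is, the pointer moves just past the last leaf below $\alpha_i$.
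- In all other cases it stays where it is.

The run is aborted if $t\ge T/2$ or an empty leaf set is exposed. Otherwise $g_t=f^\star$ on cell $v$ after the update, and the transition is drawn from $g_t$.

Every exposure consists of questions about individual cells. Given the history, the outcomes of different cells therefore remain independent. An open cell is either known to be unattached, or is conditioned only on avoiding the first $j_i$ children. Its probability of being attached is at most
$$\frac{(M-j_i)q_i}{1-j_iq_i}\le Mq_i=M^{-(\ell-i)}.\tag{4}$$
The corresponding jump has length at most $M^{\ell-i}$. Hence each episode advances the pointer by at most 1 in conditional expectation.

### C.3 High Probability Events

**Lemma C.1.** Let $\omega_1\ge\dots\ge\omega_q>0$. Let $\xi_1,\dots,\xi_q\in[-2,2]$ be independent, with means at most $-\eta^2/8$. With probability at least $1-1/(100\ell MQ)$, there is an $i^*\le b_0$ such that either $i^*=q$ or $\sum_{i>i^*}\omega_i\xi_i<0$.

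*Proof.* Let $S_i=\xi_1+\dots+\xi_i$, and let $i^*$ be the last maximizer of $S_0=0,S_1,\dots,S_q$. By Hoeffding's inequality,
$$\Pr(i^*>b_0)\le\sum_{i>b_0}\Pr(S_i\ge0)\le\sum_{i>b_0}e^{-i\eta^4/512}\le\frac1{100\ell MQ}.$$
Put $\omega_{q+1}=0$. Summation by parts gives
$$\sum_{i>i^*}\omega_i\xi_i=\sum_{i>i^*}(\omega_i-\omega_{i+1})(S_i-S_{i^*}),$$
which is negative if $i^*<q$. ∎

**Lemma C.2 (Later models are dominated).** Consider an oracle call in the ideal run, with pointer $t$ and log-likelihood $L$. With conditional probability at least $1-1/(100Q)$, the following holds whenever the instance is defined. For every $t'>t$ and $g'\in\mathcal F_{t'}$, some $g\in\mathcal F_t$ either has $L(g)>L(g')$ or agrees with $g'$ on the data.

*Proof.* Write $L=\sum_vL_v$, where $L_v$ is the contribution of cell $v$. Let $\omega_v$ be the total weight of the data in that cell. Any menu entry changes $L_v$ by at most $\omega_v\log3\le2\omega_v$ relative to $f^\circ$. Since $|f^\circ|\le\frac14$, we also have
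$$\tfrac12\big[L_v(f^\circ+\eta)+L_v(f^\circ-\eta)\big]-L_v(f^\circ)\le\tfrac{\omega_v}2\log\big(1-\tfrac{16}{25}\eta^2\big)\le-\tfrac14\omega_v\eta^2.$$

For $i<\ell$ and $j_i\le j\le M$, let $Z_{i,j}$ be the set of cells attached to children $j_i+1,\dots,j$ of $\alpha_i$. Call such a cell *free* if it is placed in its child's set $U$. For cells of positive weight, define
$$\xi_v=\begin{cases}2&\text{if }v\text{ is free},\\ \big(L_v(f^\circ\pm\eta)-L_v(f^\circ)\big)/\omega_v&\text{if }v\text{ is ballast of that child, with sign }\pm.\end{cases}$$
Given the history and $Z_{i,j}$, these variables are independent. Their means are at most $2\theta-(1-\theta)\eta^2/4\le-\eta^2/8$.

Apply Lemma C.1 to each of the at most $\ell M$ sets $Z_{i,j}$. With the stated probability, one can remove at most $b_0$ cells from each so that the remaining cells either carry no weight or satisfy $\sum_v\omega_v\xi_v<0$.

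Now fix $t'>t$ and $g'\in\mathcal F_{t'}$, with overwritten sets $W_i'$. Let $\alpha_l$ be the lowest common ancestor of $t$ and $t'$, and let $t'$ lie below its child $j'>j_l$. Put
$$Z=Z_{l,j'}\cup\bigcup_{l<i<\ell}Z_{i,M},\qquad W=\{X_t\}\cup W_0'\cup\dots\cup W_l'.$$
The union defining $Z$ is disjoint and lies in $U_{\alpha_l}$. It contains all ballast newly reached between $t$ and $t'$, the cells $X_{t+1},\dots,X_{t'}$, and the sets $W_i'$ for $i>l$. Hence $g'=g_t$ outside $Z\cup W$. Also $g_t=f^\circ$ on $Z$.

A cell of $Z$ that is not free is ballast of a node reached at $t'$. It is therefore not in $W$, and $g'=f^\circ\pm\eta$ on it, with its own sign.

Let $E\subseteq Z$ collect the removed cells, so $|E|\le b$. Define $g$ by copying $g'$ onto $g_t$ on $W\cup E$. None of these cells is ballast reached at $t$. The budgets at depths below $l$ are the same for $t$ and $t'$. At depth $l$,
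$$|W_l'\cup E|\le b(M-j')+b\le b(M-j_l).$$
Thus $g\in\mathcal F_t$. Since all cells of $Z\cap W$ are free,
$$L(g')-L(g)=\sum_{v\in Z\setminus(E\cup W)}\big(L_v(g')-L_v(f^\circ)\big)\le\sum_{v\in Z\setminus E,\ \omega_v>0}\omega_v\xi_v.$$
The right side is negative unless $Z\setminus E$ carries no weight. In that case $g$ and $g'$ agree on the data. ∎

**Proof of Theorem 4.3.** For large $M$, the permitted number of episodes satisfies $N\le T/200$. Consider three events in the ideal run.

1. The pointer reaches $T/2$. By Markov's inequality, this has probability at most $N/(T/2-1)\le0.011$.
2. The conclusion of Lemma C.2 fails at some call. This has probability at most $0.01$.
3. The run finishes, and the cell of its output $\bar z$ is attached to the last child of the root. That child has not been reached, so (4) bounds the probability by $1/T$.

Suppose the instance is defined and none of these events occurs. At each call, the first maximizer in the whole class lies in $\mathcal F_1\cup\dots\cup\mathcal F_t$. So the real and ideal runs coincide.

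By Lemma A.2, an $\eta$-NE has its point $\bar z$ in cell $X_{T-1}$ or $X_T$. Both are attached to the last child of the root, so the output is not an $\eta$-NE. Conditioned on the instance being defined, the success probability is below $0.04$. Some fixed instance has success probability no larger. ∎

## D Analysis of the Algorithm

Let $\varepsilon_0=\varepsilon/(25dK^2H^3)$ and $\lambda=\varepsilon_0^2/(2d)$. Let $J$ be the least positive integer with $J\ge20Hd\log_2(1+JHd/\lambda)$, so that $J=\tilde O(Hd)$. Set
$$\zeta=\frac{\varepsilon_0}{2JHd},\qquad B=\lceil\log_2(A/\zeta^2)\rceil,\qquad\mu=\frac{\zeta^2}{4B},\qquad R=\lfloor8H\sqrt A\rfloor+1,$$
$$\iota=\log(60JHRB|\mathcal M|),\qquad n_0=\lceil\sqrt A\,\iota/\mu\rceil,\qquad n_1=\lceil32\iota/\mu\rceil.$$
Throughout the run, $|\Pi|\le JHd$.

### D.1 High Probability Events

Let $\mathcal E$ be the event that both of the following hold.

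- Every MLE $P$ fitted on $n_*$ samples satisfies $\mathbb E\,\mathrm{TV}(P,P_h^\star)^2\le2\iota/n_*$ under its sampling law.
- Every estimate above $2\mu$ has $y_{h,b}\ge\mu$, and every other estimate has $y_{h,b}\le4\mu$.

**Lemma D.1.** $\Pr(\mathcal E)\ge0.95$.

*Proof.* Each batch is i.i.d. given the past. For a candidate $P$, let $\beta_P=\mathbb E\sum_{s'}\sqrt{P(s'|s,\boldsymbol a)P_h^\star(s'|s,\boldsymbol a)}$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that $P$ is at least as likely as $P_h^\star$ with probability at most $\beta_P^{n_*}$. Also $\mathbb E\,\mathrm{TV}(P,P_h^\star)^2\le2(1-\beta_P)$. So each fit fails with probability at most $|\mathcal M|e^{-\iota}$.

By the multiplicative Chernoff bounds, each test fails with probability at most $e^{-n_1\mu/3}\le e^{-\iota}$. There are at most $3JHRB$ fits and tests. ∎

### D.2 Statistical Guarantees

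**Lemma D.2 (Patching terminates).** On $\mathcal E$, every phase leaves its loop with all estimates at most $2\mu$. At that time, the functions
$$e_h(s)=\tfrac12\,\mathbb E_{\boldsymbol a\sim\nu_h^\pi(\cdot|s)}\big[\mathrm{TV}(\hat P_h,\bar P_h)+\mathrm{TV}(\hat P_h,P_h^\star)\big]\in[0,1]$$
satisfy $\mathbb E_{\rho_h}e_h\le\zeta$.

*Proof.* Within a phase, consider the potential
$$\Phi=\sum_{h<H}\mathbb E_{s\sim\rho_h}\sum_{\boldsymbol a}\mathrm{TV}(\bar P_h,P_h^\star)^2(s,\boldsymbol a).$$
Initially $\Phi\le2HA\iota/n_0\le2H\sqrt A\,\mu$. By the triangle inequality, pointwise,
$$\mathrm{TV}(\bar P_h,P_h^\star)^2-\mathrm{TV}(\hat P_h,P_h^\star)^2\ge\tfrac12\mathrm{TV}(\hat P_h,\bar P_h)^2-2\,\mathrm{TV}(\hat P_h,P_h^\star)^2.$$
On $I_{h,b}$ we have $2^b\nu_h^\pi\le1\le2^{b+1}\nu_h^\pi$. The mean squared error of $\hat P_h$ is at most $\mu/16$. A patch therefore decreases $\Phi$ by at least
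$$2^b\big(y_{h,b}/2-4\mu/16\big)\ge\mu/4.$$
So there are at most $8H\sqrt A<R$ patches.

At exit, each $y_{h,b}\le4\mu$. The actions outside all the sets $I_{h,b}$ have total probability at most $A2^{-B}\le\zeta^2$. Hence $\mathbb E\,\mathrm{TV}(\hat P_h,\bar P_h)^2\le2\zeta^2$. Jensen's inequality gives $\mathbb E_{\rho_h}e_h\le(\sqrt2\,\zeta+\sqrt\mu/4)/2\le\zeta$. ∎

Call a phase *good* if every policy $\pi'$ added in it satisfies $\mathbb E^{P^\star,\pi'}e_h(s_h)\le\varepsilon_0$ for all $h<H$.

**Lemma D.3.** On $\mathcal E$, at most $J/20$ phases are not good.

*Proof.* The condition at $h=1$ always holds, because $\rho_1=d_1$. For $h\ge2$, define
$$x_h(\pi')=\mathbb E^{P^\star,\pi'}[\phi_{h-1}^\star],\qquad\vartheta_h=\sum_sw_{h-1}^\star(s)e_h(s),\qquad\Sigma_h=\lambda I+\sum_{\pi'\in\Pi}x_h(\pi')x_h(\pi')^\top,$$
where $\Pi$ is taken at the start of the phase. Then $\mathbb E^{P^\star,\pi'}e_h=x_h(\pi')^\top\vartheta_h\ge0$. By Lemma D.2,
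$$\|\vartheta_h\|_{\Sigma_h}^2\le\lambda d+(JHd\zeta)^2\le\varepsilon_0^2.$$

In a phase that is not good, Cauchy–Schwarz gives an added policy and a step with $\|x_h(\pi')\|_{\Sigma_h^{-1}}>1$. Adding this policy at least doubles $\det\Sigma_h$. Each determinant is nondecreasing and stays between $\lambda^d$ and $(\lambda+JHd)^d$. So at most $Hd\log_2(1+JHd/\lambda)\le J/20$ phases are not good. ∎

**Lemma D.4.** On $\mathcal E$, the policy $\pi$ of a good phase is an $\varepsilon$-NE.

*Proof.* For a fixed policy, coupling bounds the total variation between the trajectory laws of two models $P,P'$ by $\sum_h\mathbb E\,\mathrm{TV}(P_h,P_h')$. The expectation may be taken under either model.

Let $\pi'$ be a policy added in this phase. Since $\pi'_h\le K\nu_h^\pi$, its laws under $P^\star$ and $\hat P$ are within $2KH\varepsilon_0$. Hence $\mathbb E^{\hat P,\pi'}e_h\le3KH\varepsilon_0$.

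For $h\ge2$, this expectation is linear in $\mathbb E^{\hat P,\pi'}[\hat\phi_{h-1}]$. The spanner property therefore gives
$$\mathbb E^{\hat P,\pi'}e_h\le6dKH\varepsilon_0\qquad\text{for all }\pi'\in\mathrm{Dev}(\pi).$$
For $h=1$, the same bound follows from Lemma D.2.

Now compare both $\bar P$ and $P^\star$ with $\hat P$, taking expectations under $\hat P$. For every $\pi'\in\mathrm{Dev}(\pi)$, the trajectory laws under $\bar P$ and $P^\star$ are within $12dK^2H^2\varepsilon_0$. All values then differ by at most $12dK^2H^3\varepsilon_0<\varepsilon/2$. Since $\pi$ is an exact NE under $\bar P$, the claim follows. ∎

**Proof of Theorem 4.2.** By Lemmas D.1, D.3 and D.4, the output is an $\varepsilon$-NE with probability at least $0.9$. Each sample costs one episode, so the total is at most
$$JH(n_0+2Rn_1)=O\big(JH^2\sqrt A\,\iota/\mu\big)=\tilde O\big(H^{13}d^7K^4\sqrt A\log|\mathcal M|/\varepsilon^2\big).\qquad∎$$

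## E Auxiliary Lemmas

The first lemma is a simple case of the online-estimation approach of Foster et al. (2023). We include it for comparison.

**Lemma E.1 (Explicit classes).** If $H=2$ and the class is given as a list, then $O(K^2\log|\mathcal M|/\varepsilon^2)$ episodes suffice to find an $\varepsilon$-NE with probability $0.9$.

*Proof.* In episode $t$, let $\bar P^t$ be the posterior mean under the uniform prior. Compute an NE $\pi^t$ of $\bar P^t$ and play $\nu^{\pi^t}$.

The mixture likelihood is at least $1/|\mathcal M|$ times the true likelihood. Hence $\sum_{t\le N}\mathbb E\,\mathrm{KL}(P^\star\|\bar P^t)\le\log|\mathcal M|$, with each divergence evaluated at the pair played.

The true equilibrium gap of $\pi^t$ is at most $2K\,\mathbb E_{d_1,\nu^{\pi^t}}\mathrm{TV}(P^\star,\bar P^t)$. By Pinsker's inequality, a uniformly random $\pi^t$ has expected gap at most $2K\sqrt{\log|\mathcal M|/(2N)}$. Markov's inequality finishes the proof. ∎

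**Lemma E.2 (Removing ties).** Fix any integer $W$, and suppose every oracle input is a nonempty multiset of at most $W$ triples. Then Theorems 4.1 and 4.3 hold, with classes at most twice as large, on instances where every such input has a unique maximizer.

*Proof.* In both proofs, each model is an index ($\boldsymbol t$ or $t$) together with a function. The pairs that can occur form a finite set with a fixed order. The real and ideal oracles agree for one reason: each model excluded by the ideal oracle is matched by an earlier included model that either has strictly larger likelihood or agrees with it on the data.

Let $N\ge1$ bound the number of episodes. For each possible function $f$ and dataset, the map $\xi\mapsto L(f+\xi)$ is strictly concave. There are finitely many such maps. We can therefore choose an open interval $I\subset(0,1/(100N))$ on which all of them are strictly monotone. We choose $I$ so close to zero that all strict likelihood inequalities survive arbitrary shifts from $I$.

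Replace each model $f$ by two models $f+\xi^-$ and $f+\xi^+$, with $\xi^-<\xi^+$ in $I$. Choose the intervals $[\xi^-,\xi^+]$ strictly nested, with earlier pairs receiving larger intervals. Choose the endpoints generically, so that no two shifted models tie on any dataset. These choices do not depend on the random instance.

If an earlier model agrees with a later one on the data, monotonicity makes one of its copies strictly better than both copies of the later model. Strict dominations persist by the choice of $I$. So the real and ideal oracles still agree.

Take either copy of the true model as the new truth. A constant shift changes no player's incentives, and it alters some transition of the coupled run with probability at most $1/100$. Both success probabilities remain below $1/10$. ∎
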